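# The Price of Dominance in Crowdsourced Rating

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *price of dominance*: the likelihood that is given up when crowdsourced ratings are aggregated only by mappings under which higher responses never lead to a lower final rating. Das Sarma, Parameswaran and Widom search exactly these dominance-consistent mappings. They show that nothing is lost for yes/no tasks, and assert the same for rating tasks. The assertion fails with three ratings and two responses per item, even for nearly perfect workers.

We determine the worst-case loss up to absolute constants. Suppose there are $R\ge3$ ratings and $m\ge2$ responses per item, and the best mapping has negative log-likelihood at most $h\le\ln R$ per response. Then the worst-case value for the best dominance-consistent mapping is
$$\Theta\left(h\ln_+\frac1h+h\min\left\{m,\ \sqrt{\frac{\ln R}{h+\ln\ln R}}\right\}\right),$$
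where $\ln_+=\max(\ln,0)$. For $h\ge\ln\ln R$ and large $m$, this is the geometric mean of $h$ and the trivial bound $\ln R$. The upper bound is attained by a polynomial-time algorithm that examines a single random chain of response sets.

## 1. Introduction

When several workers rate each item in a collection, we would like to infer both the true ratings and the workers' error rates. Das Sarma, Parameswaran and Widom [1] do this by maximizing the likelihood jointly over a mapping from items to ratings and an error matrix shared by all workers. To make the search feasible they keep only *dominance-consistent* mappings, in which an item with higher responses never gets a lower rating.

For filtering ($R=2$) this pruning is safe. For rating, Section 4.2 of [1] states without proof that it retains the most likely "reasonable" mapping. That term is defined there only for filtering, where it means that the fitted error rates are at most $1/2$.

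Consider 34 tweets, each rated by two workers on the scale $\{1,2,3\}$:

| Responses | $\{1,1\}$ | $\{1,2\}$ | $\{2,2\}$ | $\{3,3\}$ |
|---|---|---|---|---|
| Number of tweets | 16 | 1 | 16 | 1 |

Rate the four groups $1,3,2,3$. The fitted workers are perfect on ratings 1 and 2. On rating 3 they answer $1,2,3$ with probabilities $\frac14,\frac14,\frac12$. The likelihood is $1/64$.

The four groups form a chain under dominance, so a dominance-consistent mapping gives two neighboring groups the same rating. Its likelihood is then at most $\frac1{34}(\frac{33}{34})^{33}<1/90$.

Requiring more accurate workers does not help. With 99 copies of $\{3,3\}$ and sufficiently many copies of $\{1,1\}$ and $\{2,2\}$, the same mapping still beats every dominance-consistent one, and its fitted workers are at least 99% accurate on every rating.

There is still good reason to insist on dominance, since it is hard to justify a system in which better reviews produce a worse score. We therefore ask *how much likelihood dominance can cost*. Our contributions are as follows.

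- We determine the worst-case cost, up to absolute constants, for every number of ratings, number of responses and noise level (Theorem 2.1).
- We give an algorithm that sorts the items lexicographically by randomly chosen order statistics and cuts the resulting chain (Section 3). Up to a constant, it has the same worst-case guarantee as exhaustive search over all dominance-consistent mappings, of which there are already about $10^8$ for $R=5$, $m=3$ [1].
- We construct matching hard response sets (Section 4). The main construction has exactly the response frequencies predicted by the worker model of [1], so its gap is not caused by a misspecified model.

### 1.1 Related Literature

**Joint estimation.** Estimating labels together with error rates goes back to Dawid and Skene [2]. Our model, objective and dominance order are those of [1]. That the most likely mapping is monotone when the error matrix has monotone likelihood ratios is classical [3]; see Section 5.

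**Unconstrained partitions.** Without dominance, the problem is that of partitioning histograms with minimum entropy impurity. Optimal classes are separated by hyperplanes [4], and the case of two response values is solved by dynamic programming [5]. In general the problem is APX-hard [6] and has an $O(\log^2R)$-approximation [7]; see also [8]. These guarantees do not concern dominance-consistent mappings. In particular, the "dominance algorithm" of [7] is plurality voting, which is not dominance-consistent.

**Constrained partitions.** The price of explainability [9] asks an analogous question for $k$-means clusterings defined by threshold trees. Interval partitions of maximum entropy on a given chain are studied in [10].

**Techniques.** We cut a chain into pieces of equal mass, as in alphabetic coding [11]. We condition on a few random responses in order to predict another, as in the pinning and correlation-rounding arguments of [12, 13]. Property (P1) in Section 4.3 is a standard list-recovery property of random codes [14].

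**Summary.** We know of no earlier quantitative comparison between dominance-consistent and unrestricted maximum likelihood. We give both sides of that comparison, and they match.

## 2. Preliminaries

**Items and Responses.** The response set $M$ contains $m$ responses in $[R]=\{1,\dots,R\}$ for each of $n$ items. We write $x_1\le\dots\le x_m$ for the responses to item $x$, and $\mu_x$ for their empirical distribution. Items with the same responses form a *bucket*.

**Dominance.** Item $x'$ *dominates* $x$ if its responses can be obtained from those of $x$ by raising responses one unit at a time. Equivalently, $x'_i\ge x_i$ for all $i$. A *mapping* $f$ gives each item a *label* in $[R]$. It is *dominance-consistent* if $f(x')\ge f(x)$ whenever $x'_i\ge x_i$ for all $i$. Such a mapping is constant on buckets.

**Likelihood and Loss.** As in [1],
$$\Pr(M\mid f)=\max_p\prod_x\prod_{i=1}^m p(x_i,f(x)),$$
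where each column $p(\cdot,j)$ is a probability distribution. In the maximizing, or *fitted*, matrix, column $j$ is the empirical distribution of the responses to items with label $j$.

Let $X$ be a uniformly random item and let $V\sim\mu_X$. The *loss* of $f$ is
$$L(f)=-\frac{\ln\Pr(M\mid f)}{nm}=H(V\mid f(X)),$$
and its *total loss* is $nmL(f)$. Entropies are in nats. We use two standard facts.

- **(F1)** If $\rho_1,\dots,\rho_R$ are nonnegative vectors, each with sum at most 1, then $L(f)\le \mathbb E\ln(1/\rho_{f(X)}(V))$. The fitted columns give equality.
- **(F2)** Splitting a label class or deleting items never increases the total loss.

Let $L_{\rm opt}(M)$ be the least loss of any mapping, and $L_{\rm dom}(M)$ the least loss of a dominance-consistent mapping.

**Problem 2.1 (Price of Dominance).** *Determine $\Phi(R,m,h)=\sup\{L_{\rm dom}(M):L_{\rm opt}(M)\le h\}$, where $M$ may have any number of items.*

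No loss exceeds $\ln R$, so we assume $0<h\le\ln R$. For $R\ge3$ we put
$$\lambda=\ln R,\qquad y=h+\ln\lambda,\qquad \psi=\sqrt{\lambda/y}.$$
Note that $y\ge\ln\ln3>0$ and $\psi\ge1/\sqrt2$. All implied constants are absolute.

**Theorem 2.1 (Price of Dominance).** *For all $R\ge3$, $m\ge2$ and $0<h\le\ln R$,*
$$\Phi(R,m,h)=\Theta\Big(h\big(\ln_+(1/h)+\min\{m,\psi\}\big)\Big).$$

We prove the upper bound in Section 3 and the lower bound in Section 4.

## 3. Cutting a Chain

### 3.1 Algorithm

For filtering, the buckets form a chain and the algorithm of [1] tries every cut-point. For rating, we first extend the dominance order to a random chain.

**Algorithm 1 (Random Chain).**

1. Draw a uniformly random permutation $\sigma$ of $[m]$.
2. Sort the buckets lexicographically by $(x_{\sigma(1)},\dots,x_{\sigma(m)})$.
3. Find a partition of this chain into at most $R$ intervals with the least total loss.
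4. Label the intervals in increasing order, and return this mapping $f_\sigma$.

The chain extends the dominance order, so $f_\sigma$ is always dominance-consistent. Total loss is additive over intervals, so step 3 is a standard dynamic program. Apart from sorting, the algorithm takes $O(n^2(m+R))$ arithmetic operations. It does not need to know $h$.

**Theorem 3.1 (Random Chain).** *Let $R\ge3$ and $L_{\rm opt}(M)\le h\le\ln R$. Then*

*(a)* $\ \mathbb E\,L(f_\sigma)\le h\,\big(m+8+4\ln_+(1/h)\big)$;

*(b)* $\ \mathbb E\,L(f_\sigma)=O\big(h\,(\psi+\ln_+(1/h))\big)$.

The square root in (b) comes from a trade-off. Reading $t$ responses of an item lets us predict another with excess loss about $\lambda/t$. Those responses also carry about $th$ nats of noise, which the labels have no room to store. The two costs balance at $t=\sqrt{\lambda/h}$. The proof refines this by treating common and rare responses separately.

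### 3.2 Formalization

Fix an optimal mapping $f^*$ with fitted matrix $p$, and let
$$c(x)=\sum_v\mu_x(v)\ln\frac1{p(v,f^*(x))}.$$
Then $H(\mu_x)\le c(x)$ and $\mathbb E\,c(X)\le h$. Put $\delta=\min\{h,1\}$, so that $\ln(1/\delta)=\ln_+(1/h)$.

**The Draw.** Let $u_1,u_2,\dots$ be independent and uniform in $[m]$. We generate $\sigma$ as the order in which the positions first appear in this sequence. Write $V_i=X_{u_i}$. Given $X$, the variables $V,V_1,V_2,\dots$ are independent with law $\mu_X$. For a fixed draw and any $r$, the items sharing the word $(x_{u_1},\dots,x_{u_r})$ are consecutive in the chain.

**Views.** Fix the draw. A *view* is a pair $(z,\pi)$ of the following kind.

- The function $z$ assigns to each bucket a word of one fixed length, whose letters are responses in that bucket. Buckets with the same word are consecutive in the chain.
- For each word $w$, $\pi(\cdot\mid w)$ is a probability distribution on $[R]$.

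For an item $x$, let $\operatorname{cost}(z,x)$ be the sum of $\ln(1/p(v,f^*(x)))$ over the letters $v$ of $z(x)$, with multiplicity.

### 3.3 Proof of Correctness

We first show that one partition of the chain can compete with several views at once, even when the view is chosen after seeing the response to be predicted.

**Lemma 3.1 (Competing with Views).** *Fix the draw and views $(z_i,\pi_i)$, $i\in[k]$. Let $I\in[k]$ be any function of $(X,V)$. Then*
$$L(f_\sigma)\le\delta+\big(\delta+\Pr(V\ne V_1)\big)\Big(3+2\ln\frac k\delta\Big)+\mathbb E\Big[\operatorname{cost}(z_I,X)+\ln\frac1{\pi_I(V\mid z_I(X))}\Big],$$
*where the probability and expectation are over $(X,V)$ only.*

*Proof.* It suffices to exhibit one partition into at most $R$ intervals that satisfies the bound. Let $s=\lceil\delta R\rceil$, so $1\le s\le R$.

*Step 1 (Anchors).* Call the $R-s+1$ most probable values of $V_1$ *anchors*. Let $a(X)$ be the largest anchor that is at most $V_1$, or the smallest anchor if there is none. The chain is sorted first by $V_1$, so the level sets of $a$ are intervals, separated by at most $R-s$ cuts.

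The probability that $V_1$ is not an anchor is at most $(s-1)/R\le\delta$. Hence
$$\tau:=\Pr(V\ne a(X))\le\delta+\Pr(V\ne V_1).$$
If $\tau=0$, these cuts already give loss zero. Otherwise let $\nu$ be the law of $(X,V)$ conditioned on $V\ne a(X)$.

*Step 2 (Cuts of Equal Mass).* Give each bucket the number $\min\{s-1,\lfloor sF\rfloor\}$, where $F$ is the $\nu$-mass of the earlier buckets. Cut the chain wherever this number changes. This adds at most $s-1$ cuts, so we now have at most $R$ intervals. Each interval $G$ has a single anchor, and $G$ without its last bucket has $\nu$-mass at most $1/s$.

*Step 3 (Predicting within an Interval).* Write $\nu_i(w)=\nu(z_i(X)=w)$. For an interval $G$ and a view $i$, we give a weight $r_{G,i}(w)$ to each word $w$ occurring in $G$. The words of the first and last buckets get weight $1/3$. Every other word gets weight $s\nu_i(w)/3$.

The buckets carrying one of these other words all lie in $G$ and do not include its last bucket. So the weights sum to at most 1, and
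$$\rho_G(v)=\frac1k\sum_{i,w}r_{G,i}(w)\,\pi_i(v\mid w)$$
has sum at most 1. Put $W=z_I(X)$, and let $G$ be the interval containing $X$. Keeping only the term $(i,w)=(I,W)$ gives
$$\ln\frac1{\rho_G(V)}\le\ln(3k)+\ln_+\frac1{s\,\nu_I(W)}+\ln\frac1{\pi_I(V\mid W)}.\tag{1}$$

*Step 4 (Comparing with the Optimum).* Let $\omega$ be the probability mass function of $(I,f^*(X),W)$ under $\nu$. For a label $j$ used by $f^*$ and a word $w$ of the length of view $i$, let
$$\kappa(i,j,w)=\frac1{kR}\prod_{v\text{ letter of }w}p(v,j).$$
Then $\sum\kappa\le1$, $s\kappa\le1$, and $\omega(i,j,w)\le\nu_i(w)$. Evaluating $\kappa$ and $\omega$ at $(I,f^*(X),W)$, we get
$$\ln_+\frac1{s\,\nu_I(W)}\le\ln\frac1{s\kappa}+\ln_+\frac\kappa\omega\le\ln\frac k\delta+\operatorname{cost}(z_I,X)+\frac\kappa\omega.\tag{2}$$
Also $\mathbb E_\nu[\kappa/\omega]\le\sum\kappa\le1$.

*Step 5 (The Loss).* Apply (F1), using on $G$ the vector that puts mass $1-\tau$ on its anchor and adds $\tau\rho_G$. The loss of our partition is at most
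$$(1-\tau)\ln\frac1{1-\tau}+\tau\ln\frac1\tau+\tau\,\mathbb E_\nu\ln\frac1{\rho_G(V)}.$$
The first term is at most $\tau$, and $\tau\ln(\delta/\tau)\le\delta-\tau$. So the first two terms total at most $\delta+\tau\ln(1/\delta)$.

Now substitute (1) and (2), and use $1+\ln3\le3$. Since $\tau\,\mathbb E_\nu Y\le\mathbb EY$ for every $Y\ge0$, the lemma follows. ∎

*Proof of Theorem 3.1.* From now on, expectations include the draw. We have
$$\Pr(V\ne V_1)=\mathbb E[1-\mu_X(V)]\le\mathbb E\,H(\mu_X)\le h.$$
Averaging Lemma 3.1 therefore gives
$$\mathbb E\,L(f_\sigma)\le h\Big(7+4\ln\frac k\delta\Big)+\mathbb E\operatorname{cost}(z_I,X)+\mathbb E\ln\frac1{\pi_I(V\mid z_I(X))}.\tag{3}$$

*Step 1 (Part (a)).* Use one view, with word $(x_{\sigma(1)},\dots,x_{\sigma(m)})$ and with $\pi$ the empirical distribution of its letters. Its cost is $m\,c(x)$, and the last term of (3) is $\mathbb E\,H(\mu_X)\le h$. This proves (a).

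*Step 2 (Rare Responses).* Let $b=\lceil\psi\rceil$, and put
$$\varepsilon(x)=\Pr\big(V\notin\{V_1,\dots,V_b\}\mid X=x\big)=\sum_v\mu_x(v)(1-\mu_x(v))^b.$$
For $0<q\le1$,
$$(1-q)^b\ln b\le\sum_{i=1}^b\frac{(1-q)^i}i\le\ln\frac1q.$$
Hence $\varepsilon(x)\ln b\le H(\mu_x)$. Together with $\varepsilon\le1$, this gives $\mathbb E\,\varepsilon(X)\cdot\max\{h,\ln b\}\le h$.

Moreover, $2\ln b\ge\ln\lambda-\ln y=y-h-\ln y\ge y/2-h$, and so
$$y\le2h+4\ln b\le6\max\{h,\ln b\}.\tag{4}$$
Thus $\mathbb E\,\varepsilon(X)\le6h/y$. Put $g(x)=\sqrt{\lambda\,\varepsilon(x)c(x)}$. By Cauchy–Schwarz,
$$\mathbb E\,g(X)\le\sqrt6\,h\psi.\tag{5}$$

*Step 3 (The Views).* Let $t(x)$ be the least $t\in\{1,2,4,\dots\}$ for which $t^2\varepsilon(x)c(x)\ge\lambda$ or $t\ge\lambda/h$. This choice ensures
$$\frac\lambda{t(x)}\le g(x)+h,\qquad (t(x)-1)\,\varepsilon(x)c(x)\le2g(x).\tag{6}$$
We use two kinds of views.

- For each $i\le b$ there is a *short* view. Its word is $(V_1,\dots,V_b)$, and it predicts the $i$-th letter with certainty.
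- For each value $t$ taken by $t(x)$ there is a *long* view. Its word is $(V_1,\dots,V_{b+t-1})$. It predicts with the conditional law of $V$ given the last $t-1$ letters and the event $t(X)=t$. This law is computed over a random draw, and is chosen arbitrarily where undefined.

If $V=V_i$ for some $i\le b$, let $I$ select the short view with the least such $i$. Otherwise let $I$ select the long view with $t=t(X)$.

The number of views satisfies $k\le b+2+\log_2(\lambda/h)$. By (4),
$$\frac\lambda h=\frac{\psi^2y}h\le\frac{b^2(2+4\ln b)}\delta\le\frac{6b^3}\delta.$$
Therefore $\ln(k/\delta)=O(b+\ln(1/\delta))$.

*Step 4 (Cost of the Words).* Given $X$, each letter has expected cost $c(X)$. The letters after the first $b$ are charged only when $V\notin\{V_1,\dots,V_b\}$, and given $X$ they are independent of that event. By (6),
$$\mathbb E\operatorname{cost}(z_I,X)\le bh+\mathbb E\big[\varepsilon(X)(t(X)-1)c(X)\big]\le bh+2\,\mathbb E\,g(X).$$

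*Step 5 (Prediction).* A short view incurs no prediction loss when it is selected. For the long views, condition on $t(X)=t$. The $t$ variables $V_{b+1},\dots,V_{b+t-1},V$ are exchangeable, so the successive terms in the chain rule for their joint entropy are nonincreasing. We can encode these variables by first giving $f^*(X)$ and then using its fitted column. Thus, under this conditioning,
$$H(V\mid V_{b+1},\dots,V_{b+t-1})\le\frac1tH(V_{b+1},\dots,V_{b+t-1},V)\le\frac\lambda t+\mathbb E[c(X)\mid t(X)=t].$$
Prediction losses are nonnegative, so charging the long view for every response only overestimates. By (6), the last term of (3) is at most $2h+\mathbb E\,g(X)$.

Substituting Steps 3–5 and (5) into (3), and using $b=O(\psi)$, proves (b). ∎

## 4. Hard Response Sets

### 4.1 Formalization

Two operations let us adjust the parameters of an example.

**Lemma 4.1 (Stretching).** *Let $m\ge m_0$. A response set with $m_0$ responses per item can be turned into one on the same items with $m$ responses per item, so that dominance is unchanged and the loss of every mapping changes by a factor in $[1/2,2]$.*

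*Proof.* Choose $r_1,\dots,r_{m_0}\in\{\lfloor m/m_0\rfloor,\lceil m/m_0\rceil\}$ with sum $m$. For every item $x$, repeat $x_i$ exactly $r_i$ times. Dominance is unchanged. Each value $\Pr(X=x,V=v)$ changes by a factor in $[1/2,2]$, so (F1), applied in both directions, gives the claim. ∎

**Lemma 4.2 (Diluting).** *Suppose $M$ has $m$ responses per item, some mapping into $[R-1]$ has loss at most $a$, and $L_{\rm dom}(M)\ge a'$. Then $\Phi(R,m,h)\ge ha'/(2a)$ whenever $h\le a$.*

*Proof.* Let $q=\lceil a/h\rceil\le2a/h$. Add $(q-1)n$ items whose responses all equal $R$. Giving them the unused label yields loss at most $a/q\le h$. A dominance-consistent mapping restricts to one on $M$, so by (F2) its loss is at least $a'/q$. ∎

### 4.2 Accurate Workers

We now repeat the example of the introduction along the whole rating scale.

**Lemma 4.3 (Accurate Workers).** *For $R\ge3$, $m\ge2$ and $h\le1$, we have $\Phi(R,m,h)\ge h\ln(3/h)/160$.*

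*Proof.* Start with two responses per item. Let $w=\lceil3/h\rceil$ and $d=\lfloor R/3\rfloor\ge R/5$. For each $i\in[d]$, create two *light* buckets with one item each, namely $\{3i-2,3i-1\}$ and $\{3i,3i\}$. For each rating $v$ not divisible by 3, create a *heavy* bucket of $w$ items $\{v,v\}$. The total number of responses lies between $4wd$ and $2wR$.

Give each heavy bucket $\{v,v\}$ the label $v$, and give the $i$-th pair of light buckets the label $3i$. The total loss is $6d\ln2$, so $L_{\rm opt}\le(3\ln2)/(2w)\le h/2$.

The $R+d$ buckets form a chain in which no two light buckets are adjacent. In a dominance-consistent mapping, at least $d$ adjacent pairs share a label, and at least $d/2$ of these pairs are disjoint.

Each such pair, taken as a class of its own, has total loss at least $\ln w$. Indeed, two heavy buckets give $4w\ln2$, while a heavy and a light bucket contain a response of fitted probability at most $1/(w+1)$. By (F2),
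$$L_{\rm dom}\ge\frac{(d/2)\ln w}{2wR}\ge\frac{\ln w}{20w}.$$
Apply Lemma 4.1 and use $3/h\le w\le4/h$. ∎

### 4.3 Many Ratings

The next construction makes each label of a low-loss mapping serve only a few true classes. Many classes must then contain two very different items with the same label. Dominance, applied upward to one of these items and downward to the other, forces too many classes to share a label.

**Theorem 4.1 (Many Ratings).** *There is a constant $K_0$ with the following property. Let $m\ge16$, $K\ge\max\{K_0,2m^2\}$ and $R\ge K^{24m^2}$ be integers. Then there is a response set with $m$ responses per item in which some mapping into $[R-1]$ has loss $\ln K$, while $L_{\rm dom}\ge(m\ln K)/600$.*

*Proof.* Throughout, $K_0$ is sufficiently large. Put
$$P=R-1,\qquad N=K^m,\qquad D=\lfloor N^{1/64}\rfloor,\qquad B=N^3.$$
Since $R^{4/m}\ge N^{96}$, we can choose a multiple $A$ of $B$ with $R^{4/m}\le A\le2R^{4/m}$. Then
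$$P\le A^{m/4},\qquad KD\le A^{1/4},\qquad KA\le R.$$

*Step 1 (Construction).* For each *class* $j\in[P]$ and each $s\in[K]$, choose $\xi_j(s)\in[A]$ independently and uniformly. Put
$$r_j(s)=(s-1)A+\xi_j(s).$$
For each $j\in[P]$ and $u\in[K]^m$, create an item $(j,u)$ with responses $r_j(u_1),\dots,r_j(u_m)$.

The mapping $(j,u)\mapsto j$ has loss $\ln K$. The responses in class $j$ occur with exactly the frequencies produced by $m$ independent workers who answer uniformly among $r_j(1),\dots,r_j(K)$.

Let $U,U'$ be $m$-element subsets of $[K]$ with $|U\cap U'|\le m/16$. The *$(U,U')$-cell* of class $j$ records

- the exact value $\xi_j(s)$ for each $s\in U\cap U'$, and
- the *digit* $\lceil\xi_j(s)B/A\rceil\in[B]$ for each $s\in U\triangle U'$.

The cell is uniformly distributed over $\Gamma$ possibilities, where $\Gamma=\Gamma(U,U')$ satisfies
$$\Gamma\le A^{m/16}B^{2m}\le2^{m/16}R^{1/2}\le R^{2/3}.$$

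*Step 2 (Two Properties).* With positive probability, both of the following hold.

- **(P1)** For every set $T$ of at most $D$ ratings, at most $D$ classes $j$ have $r_j(s)\in T$ for at least $m/2$ values of $s$.
- **(P2)** For every pair $(U,U')$ as above, every cell contains at most $2P/\Gamma$ classes.

For (P1), fix $T$. A given class qualifies with probability at most $(KD/A)^{m/2}\le A^{-3m/8}$. So the probability that $D+1$ classes qualify is at most
$$(PA^{-3m/8})^{D+1}\le A^{-2(D+1)}.$$
It suffices to consider the $D$-element subsets of $[KA]$, of which there are at most $A^{2D}$. Thus (P1) fails with probability at most $A^{-2}$.

For (P2), the number of classes in a cell is binomial with mean $P/\Gamma\ge R^{1/3}/2$. By Chernoff's bound, it exceeds twice its mean with probability at most $\exp(-R^{1/3}/6)$. There are at most $N^2R^{2/3}\le R$ choices of a pair and a cell, so (P2) fails with probability less than $1/2$.

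Fix an outcome satisfying both properties. Suppose, for a contradiction, that a dominance-consistent mapping $f$ has $L(f)<(\ln D)/8$.

*Step 3 (Good Items).* For a label $\ell$, let $T_\ell$ be the set of ratings whose fitted probability under $\ell$ is at least $1/D$. Then $|T_\ell|\le D$. Call an item $(j,u)$ *good* if the entries of $u$ are distinct and at least $m/2$ of its responses lie in $T_{f(j,u)}$.

A response outside the set of its label contributes more than $\ln D$ to the total loss. So such responses make up less than $1/8$ of all responses, and they form a majority in less than $1/4$ of the items. The fraction of items with a repeated entry is at most $m^2/(2K)\le1/4$. Hence at least $PN/2$ items are good.

By (P1),
$$\text{each label is given to good items from at most $D$ classes.}\tag{7}$$

*Step 4 (Distant Items with the Same Label).* Call a (label, class) pair *rich* if it contains more than $N/(8D)$ good items. By (7), the other pairs together contain at most $RD\cdot N/(8D)\le PN/4$ good items. Each class has $N$ items, so at least $P/4$ classes belong to a rich pair.

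Fix a rich pair $(\ell_j,j)$ for each such class, and a good item $(j,u)$ in it. Since $m/K\le K^{-1/2}$, the number of $u'\in[K]^m$ with more than $m/16$ entries occurring in $u$ is at most
$$N\,2^m(m/K)^{m/16}\le2^mN^{31/32}\le\frac N{8D}.$$
So the same rich pair contains a good item $(j,u')$ that shares at most $m/16$ entries with $u$.

By pigeonhole, one pair $(u,u')$ serves a set $\mathcal J$ of at least $P/(4N^2)$ classes. For every $j\in\mathcal J$, both $(j,u)$ and $(j,u')$ are good, and
$$f(j,u)=f(j,u')=\ell_j.$$

*Step 5 (Dominance in Both Directions).* Let $U$ and $U'$ be the sets of entries of $u$ and $u'$. By (P2), the classes in $\mathcal J$ occupy at least $\Gamma/(8N^2)$ of the $(U,U')$-cells.

Consider the move on cells that adds 1 to every digit indexed by $U\setminus U'$, subtracts 1 from every digit indexed by $U'\setminus U$, and fixes the exact values. Its maximal progressions partition the cells into *diagonals*. The first cell of a diagonal has a digit indexed by $U\setminus U'$ equal to 1, or a digit indexed by $U'\setminus U$ equal to $B$. So there are at most $2m\Gamma/B$ diagonals. Some diagonal therefore contains at least
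$$\frac B{16mN^2}=\frac N{16m}>D$$
occupied cells. Choose one class of $\mathcal J$ from each of them.

Let $j,j'$ be two chosen classes, with $j'$ later on the diagonal. Then $\xi_{j'}\ge\xi_j$ on $U$, and $\xi_{j'}\le\xi_j$ on $U'$. Thus $(j',u)$ dominates $(j,u)$, and $(j,u')$ dominates $(j',u')$. Dominance-consistency gives
$$\ell_j=f(j,u)\le f(j',u)=\ell_{j'}=f(j',u')\le f(j,u')=\ell_j.$$
So more than $D$ classes have good items with one common label, contradicting (7).

We conclude that $L_{\rm dom}\ge(\ln D)/8\ge(m\ln K)/600$. ∎

### 4.4 Proof of Theorem 2.1

Theorem 3.1 gives the upper bound, and Lemma 4.3 gives $\Phi=\Omega(h\ln_+(1/h))$. It remains to show that $\Phi=\Omega(h\min\{m,\psi\})$.

*Step 1 (A Baseline).* Take one item for each sequence in $[R]^m$, and let $(Y_1,\dots,Y_m)$ be the sequence of a random item. A constant mapping has loss $\lambda$. For any mapping $f$, concavity and subadditivity of entropy give
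$$L(f)\ge\frac1m\sum_{i=1}^mH(Y_i\mid f(X))\ge\frac{m\lambda-\lambda}m\ge\frac\lambda2.$$
By Lemma 4.2, $\Phi\ge h/4$.

*Step 2 (Choosing the Parameters).* Let $K=\max\{K_0,\lceil e^y\rceil\}$, so that $y\le\ln K=O(y)$. Put
$$m_0=\min\Big\{m,\ \Big\lfloor\sqrt{\lambda/(24\ln K)}\Big\rfloor\Big\}.$$
If $m_0<16$, then $\min\{m,\psi\}=O(1)$ and Step 1 suffices.

Otherwise $m_0=\Theta(\min\{m,\psi\})$. Also $R\ge K^{24m_0^2}$ and $K\ge\lambda\ge2m_0^2$. Apply Theorem 4.1 with $m_0$ responses, and stretch to $m$ responses by Lemma 4.1. Lemma 4.2, with $a=2\ln K\ge h$ and $a'=(m_0\ln K)/1200$, now gives $\Phi\ge hm_0/4800$. ∎

## 5. Extensions

In this section we describe when pruning costs nothing.

### 5.1 Ordered Error Matrices

Call a positive matrix $p$ *ordered* if $p(v,j+1)/p(v,j)$ is nondecreasing in $v$ for every $j$. For such a matrix, the classical monotone likelihood ratio argument [3] gives a most likely mapping that is dominance-consistent.

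Indeed, let $\Lambda_j(x)=\sum_i\ln p(x_i,j)$. For $j>j'$, the difference $\Lambda_j-\Lambda_{j'}$ can only increase when responses are raised. So the largest maximizer of $\Lambda_j(x)$ is nondecreasing in $x$.

The claim of [1] for rating is therefore correct if the likelihood is maximized over ordered matrices only. The example in the introduction shows that a large diagonal cannot replace this condition.

### 5.2 Lossless Parameters

**Corollary 5.1 (Lossless Pruning).** *Let $R\ge2$. We have $L_{\rm dom}(M)=L_{\rm opt}(M)$ for every $M$ if and only if $R=2$ or $m=1$.*

*Proof.* If $m=1$, labeling each item by its response is dominance-consistent and has loss zero. If $R=2$, every positive matrix is ordered after possibly exchanging its columns. Section 5.1 and continuity then give equality, as is known from [1, 5]. In all other cases, Lemma 4.3 gives $\Phi(R,m,h)>h$ for small $h$. ∎

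## 6. Conclusions

We have determined, up to absolute constants, how much likelihood dominance pruning can lose for rating tasks. On a fixed scale with at least three ratings and at least two responses per item, the worst-case ratio of losses grows as $\ln(1/h)$ when workers become accurate. With many ratings and responses, and $h\ge\ln\ln R$, the worst-case loss is $\Theta(\sqrt{h\ln R})$. In every regime, cutting one random chain meets the worst-case guarantee of exhaustive search to within a constant.

These are worst-case results, and on a particular dataset exhaustive search may do better than Algorithm 1. We have not optimized the constants, and Theorem 4.1 needs far more ratings than any practical scale has. Finding the exact function $\Phi(3,m,h)$ remains open.
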